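# Doubly Robust Alignment at a Fixed KL Penalty: Beyond the Product Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies KL-regularized alignment when the reference policy that generated the data is unknown. Doubly robust preference optimization (DRPO) tolerates a wrong reference model when the KL penalty vanishes. At a fixed penalty, it converges to the wrong policy even with an exact preference model. We show that double robustness can be restored, at a rate faster than the usual product of errors. If a class of $N$ policies contains the regularized optimum, our algorithm has a performance gap of order $n^{-1}\log N+\min\{\varepsilon_{\rm ref},\varepsilon_{\rm pref}\}^4$, where $\varepsilon_{\rm ref}$ and $\varepsilon_{\rm pref}$ are the $L_4$ errors of the reference and preference models. One model of accuracy $n^{-1/4}$ therefore suffices for the fast rate. The other may be arbitrary, and the algorithm need not know which is which. We prove a matching lower bound. The result holds for intransitive preferences, because the reference policy is the Nash equilibrium of a reversed preference game centered at the aligned policy.

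## 1 Introduction

Reinforcement learning from human feedback (RLHF) seeks a policy that humans prefer and that stays close to a reference policy. Closeness is enforced by a Kullback–Leibler (KL) penalty with coefficient $\beta$. In the standard formulation, the reference policy both generates the responses in the data and serves as the *anchor* of the penalty. When the responses come from an inaccessible model or a mixture of models, it has to be estimated.

Xu et al. [1] proposed DRPO for this situation. It maximizes a doubly robust estimate of the probability of beating the reference policy, minus a KL penalty anchored at the *estimated* reference. They prove consistency when either the reference model or the preference model is correct, provided $\beta\to0$. In practice $\beta$ is fixed (their experiments use $0.04$), and the anchor is then part of the target. This raises a question:

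> Can the regularized optimum be learned doubly robustly at a fixed $\beta$, and is the product of the two errors the right rate?

There are two obstacles.

1. **The anchor is not debiased.** An error in the anchor passes directly into the learned policy, however good the preference model is (Proposition 5).
2. **A preference model does not determine the anchor.** Without some information in the policy class, no algorithm is doubly robust at a fixed $\beta$ (Proposition 9).

We overcome both when the policy class contains, or approximates, the target. Table 1 summarizes the comparison. Our contributions are as follows.

- We propose *re-anchored preference optimization* (ReAP). The two models enter its performance gap only through the **fourth power of the smaller error** (Theorem 3 and Corollary 4). This holds for the objective of DRPO under arbitrary preferences, and for the usual RLHF objective under the Bradley–Terry (BT) model.
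- We prove a **matching lower bound**, which determines the minimax rate at each fixed $\beta$ (Theorem 6 and Corollary 7).
- For the objective of DRPO, we obtain the same upper bound in squared Hellinger distance with **no coverage assumption** (Theorem 8).

**Table 1.** Contribution of the model errors to the regularized gap, for fixed $\beta$ and coverage constant. The gap is quadratic in the policy error, so a product-rate guarantee would read $\varepsilon_{\rm ref}^2\varepsilon_{\rm pref}^2$.

| Algorithm | Contribution |
|---|---|
| PPO, DPO, IPO or DRPO with the estimated reference | can be of order $\lVert\widehat\pi_{\rm ref}/\pi_{\rm ref}-1\rVert_2^2$ even if $\varepsilon_{\rm pref}=0$ |
| **ReAP** | $O(\min\{\varepsilon_{\rm ref},\varepsilon_{\rm pref}\}^4)$ |
| Any algorithm, in the worst case | $\Omega(\min\{\varepsilon_{\rm ref},\varepsilon_{\rm pref}\}^4)$ |

## 2 Related Works

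Our work draws on reward-based RLHF, preference-based RLHF and doubly robust estimation.

**Reward-based RLHF.** PPO-based fine-tuning [2] and direct preference optimization (DPO) [3] target a KL-regularized reward. Fast $1/n$ rates for this objective are known when the anchor is given [4, 5]. Barla et al. [6] allow an unknown data distribution and Kallus [7] an unknown link function, both with a known anchor. Adding a supervised fine-tuning (SFT) loss to DPO is studied in [8], and contrasting real with synthetic responses in [9]. Our loss uses such a contrast, weighted to cancel the anchor error. Under the BT model, we pair it with the KLIEP loss of Kim et al. [10].

**Preference-based RLHF.** Identity preference optimization (IPO) [11] and DRPO [1] share the population objective that we study. Munos et al. [12] take the equilibrium of a regularized preference game as the goal of alignment. We reverse that game and use it to recover the reference policy. The stability of its equilibrium rests on the monotonicity argument of Rosen [13].

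**Doubly robust methods.** For average treatment effects, the product of the errors is optimal when only error bounds are known [14, 15]. Bonvini et al. [16] obtain the square of the smaller error, under smoothness conditions on regressions that involve the fitted nuisances. Theirs is the closest rate to ours that we know. We assume no smoothness, and our gain comes from the policy class, which ties the two unknown functions together.

Foster and Syrgkanis [17] show that orthogonal, strongly convex losses give excess risks of fourth order in the nuisance error. Our last step follows their approach. Our selection step is a test-based estimator in the style of Baraud [18], and our lower bound uses paired perturbations as in Paninski [19]. To our knowledge, no earlier work establishes double robustness or minimax rates in the two model errors for a fixed penalty with an unknown anchor.

## 3 Preliminaries: Data, Objectives and Baseline Algorithms

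**Data generating process.** Prompts and responses take values in finite sets of any size. Write $q$ for the reference policy $\pi_{\rm ref}$. We observe $n$ i.i.d. tuples $(X,Y^{(1)},Y^{(2)},Z)$. Given $X$, the two responses are drawn independently from $q(\cdot|X)$. The label $Z=\mathbb I(Y^{(1)}\succ Y^{(2)})$ has conditional mean $g^*(X,Y^{(1)},Y^{(2)})$, where $g^*(x,y,y')+g^*(x,y',y)=1$. We denote the preferred and rejected responses by $Y^+$ and $Y^-$.

We usually suppress the prompt, and write $\langle\mu,f\rangle=\sum_y\mu(y)f(y)$ and $(A\mu)(y)=\sum_{y'}A(y,y')\mu(y')$. The norm $\|f\|_p$ is the $L_p$ norm of $f(X,Y^{(1)})$, and $\sigma$ is the sigmoid function.

**Objectives.** Fix $\beta\in(0,1]$ and let
$$V(\pi)=\mathbb E\big[\langle\pi,Aq\rangle-\beta\,\mathrm{KL}(\pi\|q)\big],$$
where the skew-symmetric kernel $A$ takes one of two forms.

- **(P) Total preference.** Here $A=g^*-1/2$ and $g^*$ is arbitrary. The first term of $V$ is $\mathbb P(\pi\succ q)-1/2$, so $V$ is the objective of IPO and DRPO.
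- **(R) Reward.** Here $A(y,y')=r^*(y)-r^*(y')$ and the BT model $g^*=\sigma(A)$ holds. Up to a constant, $V$ is the objective of PPO and DPO.

Let $s=Aq$ be the score. The maximizer of $V$ and the performance gap are
$$\pi_\beta\propto q\,e^{s/\beta},\qquad \mathrm{Gap}(\pi)=V(\pi_\beta)-V(\pi)=\beta\,\mathbb E\,\mathrm{KL}(\pi\|\pi_\beta).\tag{1}$$

**Fitted models.** As in [1], we are given a reference model $\widehat q$ and a preference model, both independent of the data. In case (P), the latter is $\widehat A=\widehat g-1/2$, where $\widehat g\in[0,1]$ and $\widehat g(y,y')+\widehat g(y',y)=1$. This identity can be enforced by symmetrizing. In case (R), it is $\widehat A(y,y')=\widehat r(y)-\widehat r(y')$. Define
$$\varepsilon_{\rm ref}=\big\|\min\{|\widehat q/q-1|,1\}\big\|_4,\qquad \varepsilon_{\rm pref}=\big\|(\widehat A-A)q\big\|_4 .$$
By Jensen's inequality, $\varepsilon_{\rm pref}$ is at most the $L_4$ error of $\widehat g$, or twice that of $\widehat r$.

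**Baseline algorithms.** PPO and DRPO maximize an estimate of the first term of $V$, minus $\beta\,\mathrm{KL}(\pi\|\widehat q)$. With $h=\log(\pi/\widehat q)$, IPO minimizes the average of $[h(Y^+)-h(Y^-)-1/(2\beta)]^2$. DPO minimizes the average of $-\log\sigma(\beta[h(Y^+)-h(Y^-)])$.

## 4 Re-anchored Preference Optimization

Let $\Pi$ be a class of at most $N$ policies, with $N\ge2$, and let $C\ge2$ be the coverage constant of Assumption 1 below. Fix any $\pi_0\in\Pi$ and define the set of policies
$$\mathcal Q=\{\nu:\ C^{-2}\pi_0\le\nu\le C^2\pi_0\}.$$
Sums over responses run over the support of $\pi_0$. We split the data into two halves, with empirical averages $\mathbb E_{n,1}$ and $\mathbb E_{n,2}$. The algorithm builds candidate anchors, selects one, and then removes the first-order effect of its error.

**Step 1: candidate anchors.** For each $\pi\in\Pi$, we ask which reference policy would make $\pi$ optimal under $\widehat A$. By (1), it should solve $\nu\propto\pi\exp(-\widehat A\nu/\beta)$. This is the equilibrium condition of a game in which both players try to lose the comparison while staying close to $\pi$.

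Formally, for $\pi\in\mathcal Q$ and each prompt, consider
$$\min_{\nu\in\mathcal Q}\max_{\nu'\in\mathcal Q}\ \langle\nu,\widehat A\nu'\rangle+\beta\,\mathrm{KL}(\nu\|\pi)-\beta\,\mathrm{KL}(\nu'\|\pi).\tag{2}$$
The payoff is continuous and strictly convex-concave on a compact convex set, so it has a unique saddle point. It is also antisymmetric, so the saddle point has the form $(\nu_\pi,\nu_\pi)$.

**Lemma 1 (Inversion).** *Under Assumption 1, if $\widehat A=A$ then $\nu_{\pi_\beta}=q$.*

A good preference model thus turns $\Pi$ into a good class of reference models. We add one more candidate, the projection of $\widehat q$, defined at each prompt by
$$\nu_0\in\arg\min_{\nu\in\mathcal Q}\big\langle\pi_0,\ \min\{|\nu-\widehat q|/\pi_0,\,1\}^4\big\rangle .$$
Let $\mathcal N=\{\nu_0\}\cup\{\nu_\pi:\pi\in\Pi\}$.

**Step 2: anchor selection.** The last step needs an anchor that is accurate in $L_4$, so we compare candidates with cubic test functions. Put
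$$f_{\nu\nu'}=\Big(\frac{\nu-\nu'}{\pi_0}\Big)^3,\qquad T_{\nu\nu'}=f_{\nu\nu'}(X,Y^{(1)})-\Big\langle\frac{\nu+\nu'}2,f_{\nu\nu'}\Big\rangle ,$$
and select $\widetilde\nu\in\arg\min_{\nu'\in\mathcal N}\max_{\nu\in\mathcal N}\mathbb E_{n,1}T_{\nu\nu'}$.

**Step 3: orthogonal optimization.** With $h=\log(\pi/\nu)$, define the loss
$$L(\pi;\nu)=\frac{\phi\big(\beta[h(Y^+)-h(Y^-)]\big)}{2\beta^2}-\frac{\log\pi(Y^+)+\log\pi(Y^-)}2+\mathbb E_{y\sim\nu}\log\pi(y),\tag{3}$$
where $\phi(z)=(z^2-z)/2$ in case (P) and $\phi(z)=e^{-z}-z$ in case (R). ReAP returns
$$\widehat\pi\in\arg\min_{\pi\in\Pi}\mathbb E_{n,2}L(\pi;\widetilde\nu).$$

In case (P), the first term of (3) is the IPO loss up to constants. The other two terms are the SFT loss on the observed responses, minus the SFT loss on responses drawn from the anchor. Their effect can be computed exactly.

**Lemma 2 (Orthogonality).** *In case (P), under Assumption 1, let $\pi,\nu\in\mathcal Q$, $\ell=\log(\pi/\pi_\beta)$ and $\rho=\log(\nu/q)$. Then*
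$$\mathbb E[L(\pi;\nu)-L(\pi_\beta;\nu)]=\mathbb E\Big[\tfrac12\mathrm{Var}_q(\ell)+\mathrm{Cov}_q(\ell,\ e^\rho-1-\rho)\Big].$$

The anchor error enters only through $e^\rho-1-\rho$, which is quadratic in $\rho$. In case (R), the same cancellation requires a loss whose curvature at the truth does not depend on $g^*$. The function $e^{-z}-z$ has this property, and the logistic loss of DPO does not.

## 5 Theoretical Analysis

We first bound the gap of ReAP and compare it with the baselines. We then show that the bound is minimax optimal, and finally examine the assumptions. All proofs are in Appendix A.

**Assumption 1 (Coverage).** For a known $C\ge2$, every $\pi\in\Pi\cup\{\pi_\beta\}$ satisfies $q/C\le\pi\le Cq$.

**Assumption 2 (Realizability).** $\pi_\beta\in\Pi$.

These are the bounded log-ratio and realizability conditions familiar from analyses of DPO, including the one in [1]. We impose no accuracy or coverage condition on the fitted models. Throughout, $n\ge3$, $\delta\in(0,1)$ and $\tau=\log(2N/\delta)/n$. The symbols $\lesssim$ and $\asymp$ hide factors $c_1C^{c_2}$ with universal $c_1,c_2$.

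**Gap of ReAP.** Our main result allows the policy class to be misspecified.

**Theorem 3 (Performance gap).** *Let $\kappa=6$ in case (P) and $\kappa=4$ in case (R). Under Assumption 1, with probability at least $1-\delta$,*
$$\mathrm{Gap}(\widehat\pi)\ \lesssim\ \min_{\pi\in\Pi}\mathrm{Gap}(\pi)+\frac{\log(2N/\delta)}{\beta n}+\beta\min\Big\{\varepsilon_{\rm ref}^4,\ \frac{\varepsilon_{\rm pref}^4}{\beta^{\kappa}}\Big\}.\tag{4}$$

The three terms are the approximation error, the statistical error and the error of the better model. The bound does not depend on the number of prompts or responses. It also covers infinite classes through nets: if $n^{O(v)}$ members approximate every $\log\pi$ uniformly within $n^{-1/2}$, then $\log N$ can be replaced by $O(v\log n)$.

**Corollary 4 (Double robustness at a fixed penalty).** *Fix $\beta$ and $C$, and let Assumptions 1 and 2 hold. If either $\varepsilon_{\rm ref}$ or $\varepsilon_{\rm pref}$ is $O(n^{-1/4})$, then $\mathbb E\,\mathrm{Gap}(\widehat\pi)=O(n^{-1}\log N)$.*

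The usual condition $\varepsilon_{\rm ref}\varepsilon_{\rm pref}=O(n^{-1/2})$ is strictly stronger. When one model is inconsistent, it requires accuracy $n^{-1/2}$ of the other. The baselines can fail even when the product is zero.

**Proposition 5 (Baselines).** *Let Assumption 1 hold, with $\widehat A=A$ and $q/C\le\widehat q\le Cq$. Suppose $\Pi$ contains $\pi^\dagger\propto\widehat q\,e^{s/\beta}$. Then $\pi^\dagger$ is the almost surely unique population solution of DRPO and IPO in case (P), and of PPO and DPO in case (R). Moreover, $\mathrm{Gap}(\pi^\dagger)\asymp\beta\|\widehat q/q-1\|_2^2$.*

This holds even if $\Pi$ also contains $\pi_\beta$. It is consistent with [1], whose bounds for DRPO concern unregularized objectives and include a term of order $\beta$.

**Optimality.** For $a,b\in[0,1]$, define the minimax gap
$$\mathfrak M(a,b)=\sup_{\Pi,\widehat q,\widehat A}\ \inf_{\widehat\pi}\ \sup\ \mathbb E\,\mathrm{Gap}(\widehat\pi).$$
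The outer supremum is over finite prompt and response spaces, classes of size at most $N$, and fitted models. The infimum is over all algorithms, which may know $a$ and $b$ and may return policies outside $\Pi$. The inner supremum is over data laws that satisfy Assumptions 1 and 2 with $\varepsilon_{\rm ref}\le a$ and $\varepsilon_{\rm pref}\le b$.

**Theorem 6 (Lower bound).** *There is a universal $c>0$ such that, in both cases (P) and (R),*
$$\mathfrak M(a,b)\ge c\Big[\beta\min\Big\{a,\frac b\beta\Big\}^4+\beta\min\Big\{a^2,\frac{\log N}n\Big\}+\frac1\beta\min\Big\{b^2,\beta^2,\frac{\log N}n\Big\}\Big].$$
*The bound holds even for BT preferences, with $C=2$ and errors measured in the supremum norm.*

**Corollary 7 (Minimax rate).** *Up to factors depending only on $\beta$ and $C$, the minimax gap is*
$$\min\{a,b\}^4+\min\Big\{\max\{a,b\}^2,\ \frac{\log N}n\Big\}.$$
*In case (R), if $n^{-1}\log N\le\min\{b,\beta\}^2$, the dependence on $\beta$ is also sharp:*
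$$\mathfrak M(a,b)\asymp\frac{\log N}{\beta n}+\beta\min\{a,b/\beta\}^4 .$$

ReAP is therefore minimax optimal unless both models are already more accurate than $\sqrt{\log N/n}$. In that regime, a plug-in policy that ignores the data is optimal. The use of $L_4$ norms matters, since the fourth power is unattainable with $L_2$ errors (Appendix A.6).

**Role of the assumptions.** For the total preference objective, coverage can be dropped if the error is measured by the squared Hellinger distance $H^2(\pi,\pi')=\sum_y(\sqrt{\pi(y)}-\sqrt{\pi'(y)})^2$.

**Theorem 8 (No coverage).** *In case (P), there are an algorithm and a constant $K_\beta$, depending only on $\beta$, with the following property. Under Assumption 2 alone, with probability at least $1-\delta$,*
$$\mathbb E_XH^2(\widehat\pi,\pi_\beta)\le K_\beta\big[\tau+\min\{\varepsilon_{\rm ref},\varepsilon_{\rm pref}\}^4\big].$$

The policy class, however, is essential. When $\beta\to0$, DRPO competes with the best member of a misspecified class [1, Theorem 5]. At a fixed $\beta$ this is impossible, so the factor multiplying the first term of (4) cannot be reduced to one.

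**Proposition 9 (No agnostic double robustness).** *There is a universal $c>0$ such that, for every $n$, $\beta$ and algorithm, some instance with $|\Pi|=2$, $C=2$ and $\widehat A=A$ satisfies Assumption 1 and*
$$\mathbb E\,\mathrm{Gap}(\widehat\pi)-\min_{\pi\in\Pi}\mathrm{Gap}(\pi)\ge c\beta .$$

## 6 Discussion

The reference policy, the score and the aligned policy are linked by (1). Once the aligned policy is known to lie in a class, a preference model gives a second estimate of the reference policy. The data can then select the better estimate, and an orthogonal loss squares its error. This explains why the smaller error, rather than the product, governs the minimax rate.

Our results are statistical, and we report no experiments. Step 3 is an ordinary fine-tuning loss, but Steps 1 and 2 enumerate the class. We have not optimized the dependence on $C$, which can itself be exponential in $1/\beta$. In case (P), the upper and lower bounds differ by a factor $\beta^{-2}$ in the preference term. Finally, the errors in (4) are averaged over prompts, so the bound does not exploit two models that are accurate on complementary sets of prompts.

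## References

[1] E. Xu, K. Ye, H. Zhou, L. Zhu, F. Quinzan, C. Shi. Doubly robust alignment for large language models. NeurIPS, 2025. arXiv:2506.01183.

[2] L. Ouyang et al. Training language models to follow instructions with human feedback. NeurIPS, 2022.

[3] R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.

[4] H. Zhao, C. Ye, Q. Gu, T. Zhang. Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625.

[5] Q. Zhao, K. Ji, H. Zhao, T. Zhang, Q. Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051.

[6] A. Barla, E. Nevali, L. Viano, V. Cevher. Provably avoiding over-optimization in direct preference optimization without knowing the data distribution. arXiv:2602.06239.

[7] N. Kallus. Semiparametric preference optimization: Your language model is secretly a single-index model. arXiv:2512.21917.

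[8] Z. Liu et al. Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. NeurIPS, 2024.

[9] Z. Chen, Y. Deng, H. Yuan, K. Ji, Q. Gu. Self-play fine-tuning converts weak language models to strong language models. ICML, 2024.

[10] Y. Kim, H. Bae, B. Na, I.-C. Moon. Preference optimization by estimating the ratio of the data distribution. NeurIPS, 2025.

[11] M. G. Azar et al. A general theoretical paradigm to understand learning from human preferences. AISTATS, 2024.

[12] R. Munos et al. Nash learning from human feedback. arXiv:2312.00886.

[13] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 1965.

[14] S. Balakrishnan, E. H. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv preprint, 2023.

[15] J. Jin, V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv preprint, 2024.

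[16] M. Bonvini, E. H. Kennedy, O. Dukes, S. Balakrishnan. Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

[17] D. J. Foster, V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 2023.

[18] Y. Baraud. Tests and estimation strategies associated to some loss functions. *Probability Theory and Related Fields*, 2021.

[19] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Technical Proofs

Under Assumption 1, the set $\mathcal Q$ contains $q$, $\pi_\beta$ and $\Pi$, and the ratio of any two of its members is at most $C^4$. We write $\|f\|_{p,x}$ for the $L_p(q(\cdot|x))$ norm at a single prompt.

We use Bernstein's inequality with a union bound in the following form. Consider at most $N+1$ variables $W$ with $|W|\le K$, each averaged over a fixed fraction of the sample. With probability at least $1-\delta/3$, all of them satisfy
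$$|\mathbb E_nW-\mathbb EW|\le c\big(\sqrt{\tau\,\mathbb EW^2}+K\tau\big).\tag{5}$$

### A.1 Auxiliary lemmas

**Lemma 10.** *Let $\mu,\mu'\in\mathcal Q$ and $f=\log(\mu/\mu')$. Then $|f|\asymp|\mu-\mu'|/q\lesssim1$ pointwise. At each prompt,*
$$\mathrm{KL}(\mu\|\mu')\asymp\langle\mu-\mu',f\rangle\asymp\|f\|_{2,x}^2\asymp\mathrm{Var}_q(f).$$

*Proof.* The pointwise claim follows from the mean value theorem. It gives $\langle\mu-\mu',f\rangle\asymp\|f\|_{2,x}^2$, because $f$ and $\mu-\mu'$ have the same sign. Next, $\mathrm{KL}(\mu\|\mu')=\langle\mu,e^{-f}-1+f\rangle\asymp\|f\|_{2,x}^2$. Finally, by Cauchy–Schwarz,
$$\|f\|_{2,x}^2\lesssim\langle\mu-\mu',f-\langle q,f\rangle\rangle\lesssim\|f\|_{2,x}\mathrm{Var}_q(f)^{1/2},$$
and $\mathrm{Var}_q(f)\le\|f\|_{2,x}^2$ always holds. ∎

**Lemma 11.** *Let $T_{jk}=-T_{kj}$ be functions of one tuple, indexed by a set of size at most $N+1$, and let $\widehat k\in\arg\min_k\max_j\mathbb E_nT_{jk}$. Suppose that an index $k_0$ and nonnegative numbers $m_k,\alpha,K$ satisfy, for all $k$,*
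$$\mathbb ET_{k_0k}\ge m_k-\alpha,\qquad |T_{k_0k}|\le K,\qquad \mathbb ET_{k_0k}^2\le Km_k .$$
*Then $m_{\widehat k}\le4\alpha+cK\tau$ with probability at least $1-\delta/3$, for a universal $c$.*

*Proof.* By (5), $\mathbb E_nT_{k_0k}\ge m_k/2-\alpha-c'K\tau$ for all $k$. Antisymmetry gives $\max_j\mathbb E_nT_{jk_0}\le\alpha+c'K\tau$. Hence
$$m_{\widehat k}/2-\alpha-c'K\tau\le\mathbb E_nT_{k_0\widehat k}\le\max_j\mathbb E_nT_{j\widehat k}\le\alpha+c'K\tau .\qquad∎$$

### A.2 Stability of the reversed game and proof of Lemma 1

Lemma 1 is the case $\widehat A=A$ of part (ii) below.

**Lemma 12.** *Let $d=(\widehat A-A)q$. At each prompt:*

*(i) $\|\log(\nu_\pi/\nu_{\pi'})\|_{2,x}\lesssim\|\log(\pi/\pi')\|_{2,x}$ for all $\pi,\pi'\in\mathcal Q$;*

*(ii) $\|\log(\nu_{\pi_\beta}/q)\|_{4,x}^4\lesssim\beta^{-\kappa}\|d\|_{4,x}^4$.*

*Proof.* The policy $\nu_\pi$ is a best response to itself in (2). Its first-order condition is
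$$\big\langle\mu-\nu_\pi,\ \log(\nu_\pi/\pi)+\widehat A\nu_\pi/\beta\big\rangle\ge0\qquad\text{for all }\mu\in\mathcal Q.\tag{6}$$

(i) Write $\nu=\nu_\pi$ and $\nu'=\nu_{\pi'}$. Add (6) for $\pi$ at $\mu=\nu'$ to (6) for $\pi'$ at $\mu=\nu$. The term $\langle\nu-\nu',\widehat A(\nu-\nu')\rangle$ vanishes by skew-symmetry, which leaves
$$\langle\nu-\nu',\log(\nu/\nu')\rangle\le\langle\nu-\nu',\log(\pi/\pi')\rangle .$$
Lemma 10 and Cauchy–Schwarz give the claim.

(ii) Let $\nu=\nu_{\pi_\beta}$ and $\rho=\log(\nu/q)$. By (1), up to a constant in $y$,
$$\log(\nu/\pi_\beta)+\widehat A\nu/\beta=\rho+d/\beta+\widehat A(\nu-q)/\beta .$$
Taking $\mu=q$ in (6) and using skew-symmetry gives $\langle\nu-q,\rho\rangle\le\langle q-\nu,d\rangle/\beta$. Therefore
$$\|\rho\|_{2,x}\lesssim\|d\|_{2,x}/\beta .\tag{7}$$

We now upgrade (7) to $L_4$. In case (R), $\widehat A(\nu-q)$ is constant in $y$, and we set $w=0$. In case (P), we set $w=\widehat A(\nu-q)/\beta$. There, $|\widehat A|\le1/2$ and (7) give $\max_y|w|\lesssim\|d\|_{2,x}/\beta^2$. Put $\chi=d/\beta+w$ and $m=\beta^{1-\kappa/2}\|d\|_{2,x}$. In both cases,
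$$\max_y|w|+\|\rho\|_{2,x}+\|\chi\|_{2,x}\lesssim m.$$

The constraints defining $\mathcal Q$ are linear, so the Karush–Kuhn–Tucker conditions provide a constant $c_x$ with the following properties.

- Where $\nu$ lies strictly between its bounds, $\rho=c_x-\chi$.
- Where $\nu=C^2\pi_0$, we have $\log2\le\rho\le c_x-\chi$.
- Where $\nu=C^{-2}\pi_0$, we have $c_x-\chi\le\rho\le-\log2$.

The bounds $\pm\log2$ hold because $q/C\le\pi_0\le Cq$ and $C\ge2$. At every response, then,
$$\min\{|c_x-\chi|,\log2\}\le|\rho|\le|c_x-\chi| .$$
The left inequality gives $\min\{|c_x|,\log2\}\le|\rho|+|\chi|$. Taking $L_2$ norms, we get $\min\{|c_x|,\log2\}\lesssim m$. The right inequality and $|\rho|\lesssim1$ then give
$$|\rho|\lesssim\min\{|c_x|,\log2\}+|\chi|\lesssim|d|/\beta+m.$$
Square this bound, multiply by $\rho^2$ and integrate. By Cauchy–Schwarz and (7),
$$\|\rho\|_{4,x}^4\lesssim\beta^{-2}\|\rho\|_{4,x}^2\|d\|_{4,x}^2+m^2\|\rho\|_{2,x}^2\lesssim\beta^{-2}\|\rho\|_{4,x}^2\|d\|_{4,x}^2+\beta^{-\kappa}\|d\|_{4,x}^4 .$$
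Solving this quadratic inequality in $\|\rho\|_{4,x}^2$ proves (ii). ∎

### A.3 Expansion of the risk and proof of Lemma 2

**Lemma 13.** *Let $\pi,\nu\in\mathcal Q$, $\ell=\log(\pi/\pi_\beta)$ and $\rho=\log(\nu/q)$. In both cases (P) and (R),*
$$\mathbb E[L(\pi;\nu)-L(\pi_\beta;\nu)]=\mathrm I+\mathrm{II},\qquad \mathrm I\asymp\|\ell\|_2^2,\qquad|\mathrm{II}|\lesssim\|\ell\|_2\|\rho\|_4^2 .$$

*Proof.* Write $\Delta f=f(Y^{(1)})-f(Y^{(2)})$, so that $\mathbb E[\Delta f\,\Delta f'\,|\,X]=2\,\mathrm{Cov}_q(f,f')$. By (1),
$$\beta\Delta h=\Delta s+\beta(\Delta\ell-\Delta\rho).$$
We claim that the first term of (3) has mean $\frac12\mathbb E\psi(\Delta\ell-\Delta\rho)$, up to a term free of $\pi$, where
$$\psi(z)=\frac{z^2}2\ \text{ in case (P)},\qquad \psi(z)=\frac{(1-g^*)(e^{-\beta z}+\beta z)+g^*(e^{\beta z}-\beta z)}{\beta^2}\ \text{ in case (R)}.$$

In case (P), averaging $\phi$ over $Z$ gives $(\beta\Delta h)^2/2-A\beta\Delta h$. Since $A$ is skew-symmetric and $\langle q,s\rangle=0$,
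$$\mathbb E[A\,\Delta h\,|\,X]=2\langle q,sh\rangle=\mathbb E[\Delta s\,\Delta h\,|\,X].$$
Completing the square proves the claim.

In case (R), $A=\Delta s$. Averaging over $Z$ gives $g^*\phi(A+\beta z)+(1-g^*)\phi(-A-\beta z)$ at $z=\Delta\ell-\Delta\rho$. The claim follows from $g^*e^{-A}=1-g^*$.

In both cases, $\psi'(0)=0$ and $\psi''(0)=1$. On the relevant range $|z|\le16\log C$, we have $\psi''\asymp1$ and $|\psi'''|\lesssim1$.

The last two terms of (3) contribute $\mathbb E\langle\nu-q,\ell\rangle=\frac12\mathbb E[\Delta\ell\,\Delta e^\rho]$ to the risk difference. Expanding $\psi$ around $-\Delta\rho$, the whole difference equals
$$\underbrace{\tfrac14\mathbb E\big[\psi''(\bar z)(\Delta\ell)^2\big]}_{\mathrm I}+\underbrace{\tfrac12\mathbb E\Big[\Delta\ell\,\big\{\psi'(-\Delta\rho)+\Delta\rho+\Delta(e^\rho-1-\rho)\big\}\Big]}_{\mathrm{II}}\tag{8}$$
for an intermediate point $\bar z$. Lemma 10 gives $\mathrm I\asymp\|\ell\|_2^2$. The expression in braces has absolute value $\lesssim\rho(Y^{(1)})^2+\rho(Y^{(2)})^2$, so Cauchy–Schwarz bounds $\mathrm{II}$. ∎

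Setting $\psi(z)=z^2/2$ in (8) proves Lemma 2.

### A.4 Proofs of Theorem 3 and Corollary 4

Let $\bar\pi$ minimize the gap over $\Pi$, and write $\ell_\pi=\log(\pi/\pi_\beta)$. By Lemma 10, $\mathrm{Gap}(\pi)\asymp\beta\|\ell_\pi\|_2^2$ on $\mathcal Q$. Define the pseudometric $D$ by
$$D(\nu,\nu')^4=\mathbb E\big\langle\pi_0,\ ((\nu-\nu')/\pi_0)^4\big\rangle .$$
On $\mathcal Q$, we have $D(\nu,\nu')\asymp\|\log(\nu/\nu')\|_4$.

**Step 1: some candidate is accurate.** The policy $q$ is feasible in the definition of $\nu_0$. The triangle inequality for the truncated distance gives
$$\big\|\min\{|\nu_0-q|/\pi_0,1\}\big\|_4\lesssim\big\|\min\{|\widehat q-q|/\pi_0,1\}\big\|_4\lesssim\varepsilon_{\rm ref}.$$
Since $|\nu_0-q|/\pi_0\lesssim1$, it follows that $D(\nu_0,q)\lesssim\varepsilon_{\rm ref}$.

Log-ratios in $\mathcal Q$ are bounded, so Lemma 12(i) gives $D(\nu_{\bar\pi},\nu_{\pi_\beta})^4\lesssim\|\ell_{\bar\pi}\|_2^2$. Lemma 12(ii) gives $D(\nu_{\pi_\beta},q)^4\lesssim\beta^{-\kappa}\varepsilon_{\rm pref}^4$. Hence the member $\nu_*$ of $\mathcal N$ closest to $q$ satisfies
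$$D(\nu_*,q)^4\lesssim\|\ell_{\bar\pi}\|_2^2+\min\{\varepsilon_{\rm ref}^4,\ \beta^{-\kappa}\varepsilon_{\rm pref}^4\}.\tag{9}$$

**Step 2: the selected anchor is accurate.** For $\nu\in\mathcal N$, Hölder's and Young's inequalities give
$$\begin{aligned}\mathbb ET_{\nu_*\nu}&=\tfrac12D(\nu_*,\nu)^4+\mathbb E\langle q-\nu_*,f_{\nu_*\nu}\rangle\\&\ge\tfrac12D(\nu_*,\nu)^4-D(\nu_*,q)D(\nu_*,\nu)^3\ \ge\ \tfrac14D(\nu_*,\nu)^4-7D(\nu_*,q)^4 .\end{aligned}$$
Since $|\nu_*-\nu|/\pi_0\lesssim1$, we also have $|T_{\nu_*\nu}|\lesssim1$ and $\mathbb ET_{\nu_*\nu}^2\lesssim\|f_{\nu_*\nu}\|_2^2\lesssim D(\nu_*,\nu)^4$. By Lemma 11, with probability at least $1-\delta/3$, the function $\rho=\log(\widetilde\nu/q)$ satisfies
$$\|\rho\|_4^4\lesssim D(\nu_*,q)^4+\tau .\tag{10}$$

**Step 3: the output is accurate.** Condition on the first half of the data, and put $W_\pi=L(\pi;\widetilde\nu)-L(\pi_\beta;\widetilde\nu)$. Since $|\phi'|\lesssim1$ on the relevant range,
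$$|W_\pi|\lesssim\beta^{-1}\big(|\ell_\pi(Y^{(1)})|+|\ell_\pi(Y^{(2)})|+\|\ell_\pi\|_{1,X}\big).$$
Thus $|W_\pi|\lesssim1/\beta$ and $\mathbb EW_\pi^2\lesssim\|\ell_\pi\|_2^2/\beta^2$.

Let $\zeta=\|\rho\|_4^2+\sqrt\tau/\beta$, and let $\mathrm I_\pi\asymp\|\ell_\pi\|_2^2$ be the first term in Lemma 13. By that lemma and (5), with probability at least $1-\delta/3$,
$$|\mathbb E_{n,2}W_\pi-\mathrm I_\pi|\lesssim\zeta\|\ell_\pi\|_2+\zeta^2\qquad\text{for all }\pi\in\Pi .$$
The inequality $\mathbb E_{n,2}W_{\widehat\pi}\le\mathbb E_{n,2}W_{\bar\pi}$ now gives $\|\ell_{\widehat\pi}\|_2^2\lesssim\|\ell_{\bar\pi}\|_2^2+\zeta\|\ell_{\widehat\pi}\|_2+\zeta^2$. Therefore
$$\|\ell_{\widehat\pi}\|_2^2\lesssim\|\ell_{\bar\pi}\|_2^2+\|\rho\|_4^4+\tau/\beta^2 .$$
Inserting (9) and (10) and multiplying by $\beta$ proves Theorem 3.

The algorithm does not depend on $\delta$. Integrating the tail bound therefore gives (4) in expectation, with $\log N$ in place of $\log(2N/\delta)$. Corollary 4 follows. ∎

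### A.5 Proof of Proposition 5

When $\widehat g=g^*$, the preference estimator used by DRPO is unbiased: its direct term has mean $\mathbb P(\pi\succ q)$, and its weighted residual has mean zero. So both DRPO and PPO have the population criterion $\mathbb E[\langle\pi,s\rangle-\beta\,\mathrm{KL}(\pi\|\widehat q)]$, up to a constant. Its unique maximizer is $\pi^\dagger$.

The population IPO loss is minimized exactly when $\beta\Delta h=\Delta s$ almost surely, by the calculation in Appendix A.3. The same holds for DPO under the BT model, since the logistic loss is strictly proper. This condition says that $\pi=\pi^\dagger$.

Finally, $\widehat q\in\mathcal Q$, and $\log(\pi^\dagger/\pi_\beta)-\log(\widehat q/q)$ is constant at each prompt. Two applications of Lemma 10 give
$$\mathrm{KL}(\pi^\dagger\|\pi_\beta)\asymp\mathrm{Var}_q\big(\log(\widehat q/q)\big)\asymp\|\widehat q/q-1\|_{2,x}^2 .\qquad∎$$

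### A.6 Proof of Theorem 6

It suffices to prove each of the three terms separately. In all constructions, $\widehat q$ is the uniform policy $u$ and $\widehat A=0$.

**Step 1: construction for the first term.** Let $t=\min\{a,b/\beta\}/6\le1/6$, which we may assume is positive. Take one prompt and responses
$$y=(i,j,k)\in\{0,1\}\times\{1,\dots,M\}\times\{\pm1\},\qquad M\ge4n^2 .$$
The *null instance* has $q=u$ and $g^*=1/2$, so its optimum is $u$.

For $\xi\in\{\pm1\}^M$, give $y$ the *type* $\lambda(y)=ik\xi_j\in\{0,+1,-1\}$, and set $q_\xi=(1+t\lambda)u$. For every $\xi$, the three types have masses $1/2$, $(1+t)/4$ and $(1-t)/4$. Preferences follow the BT model, with rewards that depend only on the type:
$$r_0=0,\qquad r_+=-2\,\mathrm{artanh}((1-t)\eta),\qquad r_-=2\,\mathrm{artanh}((1+t)\eta).$$
Since $\sigma(r)-1/2=\tanh(r/2)/2$, these rewards satisfy the balance condition
$$\tfrac{1+t}2\,\sigma(r_+)+\tfrac{1-t}2\,\sigma(r_-)=\tfrac12 .\tag{11}$$

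We choose $\eta\ge0$ so that the scores of the two nonzero types satisfy
$$s_--s_+=G:=\beta\log\frac{1+t}{1-t}.\tag{12}$$
To see that this is possible, let $A_{-+}$ be the entry of $A$ between types $-1$ and $+1$, which is its largest entry. In case (P), $s_--s_+=(\eta+A_{-+})/2$. In case (R), $s_--s_+=A_{-+}\ge4\eta$. In both cases, the difference is continuous in $\eta$, vanishes at $\eta=0$, and is at least $\max\{\eta,A_{-+}\}/2$. Also $2G(1+t)<1$, so the rewards are defined for $\eta\in[0,2G]$.

Hence (12) has a solution in this interval, and $\max|A|\le2G\le5\beta t\le b$. Moreover, $|u/q_\xi-1|\le t/(1-t)\le a$.

**Step 2: all alternatives have the same optimum.** By (12), $(1+t)e^{s_+/\beta}=(1-t)e^{s_-/\beta}$. The optimum is therefore $\pi_1(i,j,k)\propto e^{\gamma i}$ for every $\xi$, where
$$\gamma=\log(1+t)+\frac{s_+-s_0}\beta=\log(1-t)+\frac{s_--s_0}\beta .$$
Since $s_+\le s_0$, we have $\gamma\le t$. Averaging the two expressions with weights $(1\pm t)/2$ gives
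$$\gamma=\sum_\pm\frac{1\pm t}2\log(1\pm t)+\frac1\beta\sum_\pm\frac{1\pm t}2(s_\pm-s_0).$$
The first sum is at least $t^2/2$. In case (P), the second sum is zero, because $s_0=0$ by (11) and $\langle q_\xi,s\rangle=0$. In case (R), it equals
$$(1-t)\,\mathrm{artanh}((1+t)\eta)-(1+t)\,\mathrm{artanh}((1-t)\eta),$$
which is nonnegative because $\mathrm{artanh}(z)/z$ increases on $(0,1)$.

Thus $t^2/2\le\gamma\le t$, and $\mathrm{TV}(u,\pi_1)=\sigma(\gamma)-1/2\ge t^2/10$. With $\Pi=\{u,\pi_1\}$, every instance satisfies Assumptions 1 and 2 with $C=2$.

**Step 3: the alternatives are indistinguishable from the null.** Draw $\xi$ uniformly. Let $P_1$ be the resulting mixture law of the dataset, and $P_0$ the null law. In every instance, the coordinates $(i,j)$ of the $2n$ responses are i.i.d. uniform. The indices $j$ are all distinct with probability at least $1-2n^2/M\ge1/2$.

Condition on such coordinates under $P_1$. For a response with $i=1$, the pair $(k,\lambda)$ has probability $(1+t\lambda)/4$. So $k$ is uniform and independent of the type, and these pairs are independent across responses. For a response with $i=0$, the coordinate $k$ is uniform and the type is zero.

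Given all the observed responses, the labels are therefore independent. Each is a fair coin: by symmetry if its two responses share the same $i$, and by (11) otherwise. This is exactly the conditional law under $P_0$, so $\mathrm{TV}(P_0,P_1)\le1/2$.

By Pinsker's inequality, $\mathrm{KL}(\pi\|u)+\mathrm{KL}(\pi\|\pi')\ge\mathrm{TV}(u,\pi')^2$ for all policies $\pi,\pi'$. Integrating against $\min\{P_0,P_1\}$, every algorithm satisfies
$$\mathbb E_{P_0}\mathrm{KL}(\widehat\pi\|u)+\mathbb E_{P_1}\mathrm{KL}(\widehat\pi\|\pi')\ge\tfrac12\mathrm{TV}(u,\pi')^2 .\tag{13}$$
Taking $\pi'=\pi_1$ shows that some instance has expected gap at least $\beta t^4/400$.

*Remark on $L_2$ errors.* Place this construction, with $t=1/6$, on a prompt of probability $p$, and use the null instance on a second prompt. Both $L_2$ errors are then $O(\sqrt p)$, while the gap is $\Omega(\beta p)$. So the fourth power cannot hold for $L_2$ errors.

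**Step 4: the two statistical terms.** We use Assouad's lemma [20, Theorem 2.12]. Suppose laws indexed by $\omega\in\{\pm1\}^v$ have KL divergence at most $1/2$ between neighbors. Then every estimator of $\omega$ has expected Hamming error at least $v/4$ for some $\omega$.

Take $v=\lfloor\log_2N\rfloor$ equally likely prompts and responses $\pm1$. For $\theta\le1/4$, let $\Pi$ consist of the policies $\pi_\omega(+1|x)=\sigma(\theta\omega_x)$. Consider two families, in which the instance $\omega$ has optimum $\pi_\omega$ and satisfies Assumption 1 with $C=2$.

- Let $q=\pi_\omega$ and $A=0$. Then $|u/q-1|\le\theta$, and neighboring datasets have KL divergence $O(n\theta^2/v)$. Take $\theta^2=c'\min\{a^2,v/n\}$.
- Let $q=u$ and $A(x,+1,-1)=\beta\theta\omega_x$. Then $|\widehat A-A|\le\beta\theta$, and neighboring datasets have KL divergence $O(n\beta^2\theta^2/v)$. Take $\beta^2\theta^2=c'\min\{b^2,\beta^2,v/n\}$.

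Both families are BT, since there are only two responses. For a small universal $c'$, they meet the error constraints and the condition of Assouad's lemma. Estimate $\omega_x$ by the sign of $\widehat\pi(+1|x)-1/2$. By Pinsker's inequality, each wrong sign contributes $\Omega(\beta\theta^2/v)$ to the gap. Some instance therefore has expected gap $\Omega(\beta\theta^2)$, which gives the remaining two terms. ∎

### A.7 Proof of Corollary 7

The lower bounds are Theorem 6. Given Theorem 3, it remains to exhibit a policy with gap $O(a^2+b^2)$ for fixed $\beta$ and $C$.

At each prompt, let $\check\pi$ maximize $\langle\pi,\widehat A\nu_0\rangle-\beta\,\mathrm{KL}(\pi\|\nu_0)$ over $\mathcal Q$. Write $\ell=\log(\check\pi/\pi_\beta)$. The first-order condition in the direction of $\pi_\beta$, together with (1), gives
$$\langle\check\pi-\pi_\beta,\ell\rangle\le\big\langle\check\pi-\pi_\beta,\ \log(\nu_0/q)+d/\beta+\widehat A(\nu_0-q)/\beta\big\rangle .$$
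The function $\widehat A(\nu_0-q)$ is constant in case (R), and bounded by $\sum_y|\nu_0-q|$ in case (P). Lemma 10 and $D(\nu_0,q)\lesssim a$ yield $\|\ell\|_2\lesssim(a+b)/\beta$. Hence $\mathrm{Gap}(\check\pi)\lesssim(a^2+b^2)/\beta$. ∎

### A.8 Proof of Theorem 8

In this proof, $\lesssim$ hides factors that depend only on $\beta$. Put $B=e^{1/\beta}$ and $\Gamma=4B^2$. Since $|s|\le1/2$, we have $q/B\le\pi_\beta\le Bq$. For a set $S$ of prompt–response pairs, write $\pi[S]=\mathbb E\,\pi(S|X)$. We use one third of the data to choose $\pi_0$, and then apply Theorem 3 to a nearby problem that satisfies coverage.

**Step 1: choosing $\pi_0$.** For $\pi,\pi'\in\Pi$, let $S_{\pi\pi'}=\{(x,y):\pi(y|x)>\Gamma\pi'(y|x)\}$, and define
$$U_{\pi\pi'}=\mathbb I\{(X,Y^{(1)})\in S_{\pi\pi'}\}-\frac{\pi(S_{\pi\pi'}|X)}{2B},\qquad T_{\pi\pi'}=U_{\pi\pi'}-U_{\pi'\pi}.$$
Fix $\pi'$, and write $S=S_{\pi_\beta\pi'}$ and $S'=S_{\pi'\pi_\beta}$. Then $q[S]\ge\pi_\beta[S]/B$ and $q[S']\le\pi'[S']/(4B)$. Hence
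$$\mathbb ET_{\pi_\beta\pi'}\ge\frac{\pi_\beta[S]+\pi'[S']}{4B},\qquad|T_{\pi_\beta\pi'}|\le2,\qquad\mathbb ET_{\pi_\beta\pi'}^2\lesssim\pi_\beta[S]+\pi'[S'].$$
Select $\pi_0$ by the rule of Lemma 11. With probability at least $1-\delta/3$, the set $\mathcal B=S_{\pi_\beta\pi_0}\cup S_{\pi_0\pi_\beta}$ satisfies
$$\pi_\beta[\mathcal B]+\pi_0[\mathcal B]+q[\mathcal B]\lesssim\tau .\tag{14}$$
We condition on the first third of the data and assume (14).

**Step 2: the algorithm.** For $\pi\in\Pi$, define $\pi^\sharp$ by replacing $\pi$ with $\pi_0$ on $S_{\pi\pi_0}\cup S_{\pi_0\pi}$ and renormalizing. Run ReAP on the remaining data, with class $\{\pi^\sharp:\pi\in\Pi\}$, base policy $\pi_0=\pi_0^\sharp$ and $C=B^2\Gamma^4$. If a tuple has a response outside the support of $\pi_0$, set its tests and losses to zero.

**Step 3: a nearby problem.** For the analysis, define $q'$ by replacing $q$ with $\pi_0$ on $\mathcal B$ and renormalizing. Keep $g^*$, and let $\pi'_\beta$ be the optimum for the reference $q'$. Each $\pi^\sharp$ is within a factor $\Gamma^2$ of $\pi_0$, and $q'$ is within a factor $(B\Gamma)^2$ of $\pi_0$. So the new problem satisfies Assumption 1.

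Renormalizing at most doubles the $\ell_1$ distance to a probability vector. The map from $q$ to $\pi_\beta$ in (1) is Lipschitz in $\ell_1$, since $|A|\le1/2$. Therefore (14) gives
$$\mathbb E\sum_y|q'-q|\lesssim\tau,\qquad\mathbb E\sum_y|\pi_\beta^\sharp-\pi_\beta|\lesssim\tau,\qquad\mathbb E\sum_y|\pi'_\beta-\pi_\beta|\lesssim\tau .\tag{15}$$
By Lemma 10, $\mathrm{KL}(\pi_\beta^\sharp\|\pi'_\beta)\lesssim\sum_y|\pi_\beta^\sharp-\pi'_\beta|$. The approximation error of the new problem is thus $\lesssim\tau$.

Its preference error satisfies $(\varepsilon'_{\rm pref})^4\lesssim\varepsilon_{\rm pref}^4+\tau$, by (15) and $|\widehat A-A|\le1$. For the reference error, the responses with $|q-q'|>q'/2$ have total $q'$-mass $\lesssim\tau$. Elsewhere on the support of $q'$, we have $q/q'\in[1/2,3/2]$ and
$$\min\{|\widehat q/q'-1|,1\}\le\tfrac32\min\{|\widehat q/q-1|,1\}+|q/q'-1| .$$
Hence $(\varepsilon'_{\rm ref})^4\lesssim\varepsilon_{\rm ref}^4+\tau$.

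**Step 4: conclusion.** By (15), the law of one observed tuple is within total variation $\lesssim\tau$ of its law in the new problem. The variables $T_{\nu_*\nu}$ and $W_\pi$ of Appendix A.4 are bounded, so their first two moments change by $\lesssim\tau$.

Lemma 11 therefore applies with $m_k+\tau$ and $\alpha+O(\tau)$ in place of $m_k$ and $\alpha$, and (10) still holds. The deviation bound in Step 3 of Appendix A.4 also still holds, since $\tau\le\zeta^2$. With total probability at least $1-\delta$,
$$\mathbb E_X\mathrm{KL}(\widehat\pi\|\pi'_\beta)\lesssim\tau+\min\{\varepsilon_{\rm ref},\varepsilon_{\rm pref}\}^4 .$$
The theorem follows from (15) and $H^2(\widehat\pi,\pi_\beta)\le2\,\mathrm{KL}(\widehat\pi\|\pi'_\beta)+2\sum_y|\pi'_\beta-\pi_\beta|$. ∎

### A.9 Proof of Proposition 9

Use the references $u$ and $q_\xi$ of Appendix A.6 with $t=1/6$, but set $\eta=0$. Then $A=\widehat A=0$ and $\pi_\beta=q$. Condition (11) still holds, and hence so does (13).

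Let $\pi_2(i,j,k)\propto(1-t^2)^{i/2}$ and $\Pi=\{u,\pi_2\}$. Assumption 1 holds with $C=2$. Up to a constant, $\log q_\xi=\log\pi_2+\lambda\,\mathrm{artanh}(t)$. Since $\langle\pi_2,\lambda\rangle=0$,
$$\mathrm{KL}(\widehat\pi\|q_\xi)-\mathrm{KL}(\pi_2\|q_\xi)=\mathrm{KL}(\widehat\pi\|\pi_2)-\mathrm{artanh}(t)\,\langle\widehat\pi,\lambda\rangle .$$

Let $S$ be the set of responses whose index $j$ appears in the data. Outside $S$, the posterior mean of $\lambda$ is zero. Therefore
$$\mathbb E[\langle\widehat\pi,\lambda\rangle\,|\,\text{data},\widehat\pi]\le\widehat\pi(S)\le2\pi_2(S)+2H^2(\widehat\pi,\pi_2)\le\frac{4n}M+2\,\mathrm{KL}(\widehat\pi\|\pi_2).$$
As $\mathrm{artanh}(t)\le1/4$, the expected excess gap, averaged over $\xi$, is at least $\beta[\frac12\mathbb E_{P_1}\mathrm{KL}(\widehat\pi\|\pi_2)-n/M]$. In the null instance it equals $\beta\,\mathbb E_{P_0}\mathrm{KL}(\widehat\pi\|u)$.

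By (13), the sum of these two quantities is at least $\beta[\frac14\mathrm{TV}(u,\pi_2)^2-n/M]$. The distance $\mathrm{TV}(u,\pi_2)$ is a positive universal constant, so taking $M$ large completes the proof. ∎
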